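# The Exact Step-Size Threshold of Distributed Sniffer-Channel Assignment with a Large Odd Number of Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distributed algorithm of Shin, Bagchi and Wang assigns channels to sniffers by solving a linear program with a proximal method whose inner dual loop is cut off after $I$ steps. We ask how the largest safe dual step size depends on $I$. The guarantee of Lin and Shroff for this scheme shrinks like $1/I^2$. We show that the true threshold tends to the one for an exactly solved inner loop, and we determine it for every sufficiently large odd $I$. Let $\beta$ be the step size, $d$ the proximal parameter and $A$ the constraint matrix. For such $I$, the synchronous iteration converges whenever $\beta d\|A\|^2<1+3^{-1/I}$. At equality, it can cycle on a network with one sniffer and two nodes. The convergence result covers all bilinearly coupled convex-concave problems that have a saddle point. For sufficiently large even $I$, the same condition is sufficient, but we do not show that it is sharp. For every $I\ge2$, the condition $\beta d\|A\|^2<3/2$ is sufficient.

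## I. INTRODUCTION

We study the convergence of a distributed algorithm for monitoring multi-channel wireless networks. Each sniffer listens to one channel, and the goal is to overhear nodes of the largest total weight. Shin, Bagchi and Wang [1] solve the linear programming (LP) relaxation of this problem with a proximal method and then round the solution. Each proximal subproblem is attacked by gradient steps on the node prices. Since it is expensive to detect distributively that this inner loop has converged, the loop is stopped after $I$ steps. The last primal iterate becomes the next proximal center, and the prices are carried over.

Previous works give sufficient conditions on the normalized step size $\beta d\|A\|^2$. Lin and Shroff [2] analyzed the scheme for multi-path rate control. With $\|A\|^2$ replaced by a combinatorial upper bound, their conditions allow $1/2$ for $I=1$, $4/(5I(I+1))$ for finite $I>1$, and $2$ for $I=\infty$. The work [1] adapts the case $I=1$ to channel assignment. That case is also an instance of the primal-dual fixed point algorithm [3], which is known to converge below $1$. Chen and Loris [4] obtained the bound $1$ for every $I$, for a different algorithm that averages the inner iterates. They remarked that this bound seems too restrictive, since the inner loop alone tolerates $2$. For several related single-loop methods, the tight constant is $4/3$ [5], [6].

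These results do not tell a system designer whether additional inner iterations should be paired with a smaller step size or permit a larger one. To our knowledge, the actual threshold has not been studied as a function of $I$.

In this paper, we prove that the threshold is exactly
$$1+3^{-1/I}=2-\frac{\ln 3}{I}+O(I^{-2})$$
for every sufficiently large odd $I$, and at least this large for every sufficiently large even $I$. Thus, for long inner loops, it suffices that one loop shrink the fastest price oscillation by a factor of more than three.

The counterexample is a linear calculation. The main work is to show that projections and other nonsmooth terms cannot cause failure at any smaller step size. We combine interpolation inequalities in the manner of performance estimation [7], where inequalities between nonconsecutive iterates are known to matter for long steps [8]. We also borrow the idea of comparing later iterates with earlier ones from last-iterate analyses such as [9].

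Section II defines the algorithm and its threshold. Section III states the results, and Section IV develops the Lyapunov analysis. Section V discusses their scope, and Section VI concludes. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. The LP Relaxation and the Algorithm

Node $n$ has weight $w_n\ge0$ and uses one channel. Let $K_{s,c}$ be the set of nodes that sniffer $s$ overhears on channel $c$. The LP relaxation of the optimal sniffer-channel assignment (OSCA) problem maximizes $\sum_n w_nx_n$ over $z=(x,y)$, subject to
$$(Az)_n:=x_n-\sum_{(s,c):\,n\in K_{s,c}}y_{s,c}\le0$$
and $z\in\mathcal Z:=\{0\le x_n\le1,\ y_{s,c}\ge0,\ \sum_cy_{s,c}\le1\}$.

Suppose that $|K_{s,c}|\le K$ and that at most $M$ sniffers overhear any node. Then $\|A\|^2\le1+KM$, because $A=[\mathrm{Id},-B]$ for a 0–1 matrix $B$ with column sums at most $K$ and row sums at most $M$.

We work with the more general problem
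$$\min_z\max_p\ f(z)+\langle p,Az\rangle-g(p),\tag{1}$$
where $f$ and $g$ are proper closed convex functions on Euclidean spaces. *We always assume that (1) has a saddle point.* For OSCA, $f$ is $-\sum_nw_nx_n$ plus the indicator function of $\mathcal Z$, and $g$ is the indicator function of $\{p\ge0\}$. A saddle point exists by LP duality.

**Algorithm 1** (parameters $\beta,d>0$ and $I\ge1$). Given the center $a$ and the price $p$, set $p_0=p$ and compute
$$z_i=\operatorname{prox}_{df}(a-dA^Tp_i)\quad(0\le i\le I),$$
$$p_{i+1}=\operatorname{prox}_{\beta g}(p_i+\beta Az_i)\quad(0\le i<I).$$
Replace $(a,p)$ by $(z_I,p_I)$ and repeat.

For OSCA, this is the algorithm DA-LP$_{\rm OSCA}$ of [1].

### B. The Step-Size Threshold

We say that Algorithm 1 *converges* if $(a,p)$ tends to a saddle point from every initial value. The *threshold* $\lambda_I$ is the supremum of all $\lambda$ such that it converges for every problem (1) and all $\beta,d$ with $\beta d\|A\|^2<\lambda$.

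## III. THE THRESHOLD

### A. Step Sizes at Which the Algorithm Fails

*Theorem 1:* For all $K,M\ge1$, there is an OSCA instance with parameters $K,M$ and $\|A\|^2=1+KM$ on which Algorithm 1 fails to converge in each of the following cases:

1. $I$ is odd and $\beta d\|A\|^2=1+3^{-1/I}$;
2. $I$ is even and $\beta d\|A\|^2=2$.

For $K=M=1$, the instance has one sniffer and two nodes.

### B. Step Sizes at Which the Algorithm Converges

The first result is elementary and needs no largeness assumption on $I$.

*Theorem 2:* If $I\ge2$ and $\beta d\|A\|^2<3/2$, then Algorithm 1 converges.

The next theorem is our main result.

*Theorem 3:* There is an absolute constant $I_0$ such that Algorithm 1 converges whenever $I\ge I_0$ and
$$\beta d\|A\|^2<1+3^{-1/I}.$$

Theorems 1 and 3 together give the following.

*Theorem 4:* For odd $I\ge I_0$, we have $\lambda_I=1+3^{-1/I}$. For even $I\ge I_0$, we have $1+3^{-1/I}\le\lambda_I\le2$. In particular, for $I\ge I_0$, DA-LP$_{\rm OSCA}$ converges if
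$$\beta<\frac{1+3^{-1/I}}{d(1+KM)},$$
and for odd $I$ this bound cannot be raised for any $K$ and $M$.

## IV. THE LYAPUNOV ANALYSIS

### A. Inequalities for One Inner Step

Rescaling $z$ by $\sqrt d$ and $p$ by $\sqrt\beta$ makes $\beta=d=1$ and replaces $A$ by $\sqrt{\beta d}\,A$. Next, move a saddle point $(z^*,p^*)$ to the origin, replacing $f$ and $g$ by
$$f(z^*+z)-f(z^*)+\langle A^Tp^*,z\rangle,\qquad g(p^*+p)-g(p^*)-\langle Az^*,p\rangle .$$
The iteration is unchanged, and now $f,g\ge0$ and $f(0)=g(0)=0$. Fix $\lambda=1+\rho$ with $1/2\le\rho<1$ and $\|A\|^2<\lambda$.

The function $e(u)=\max_z\{\langle u,z\rangle-f(z)-\frac12\|z\|^2\}$ is convex, with 1-Lipschitz gradient $\operatorname{prox}_f$. Hence [10, Theorem 2.1.5]
$$\tfrac12\|\nabla e(u')-\nabla e(u)\|^2\le e(u')-e(u)-\langle\nabla e(u),u'-u\rangle\le\tfrac12\|u'-u\|^2.\tag{2}$$

Fix an outer iteration other than the first, so that $g(p_0)<\infty$. Define
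$$H(p)=2e(a-A^Tp)+2g(p),\qquad z(p)=\nabla e(a-A^Tp),\qquad H_i=H(p_i).$$
Since $e(0)=0$ and $\nabla e(0)=0$, Eq. (2) gives $H_i\ge\|z_i\|^2$.

For the analysis only, perform one more price update with the same center, obtaining $p_{I+1}$. Put
$$v_i=p_{i+1}-p_i,\qquad V_i=\|v_i\|^2,\qquad\delta_i=z_{i+1}-z_i.$$
The updates supply the subgradients
$$\varphi_i=a-A^Tp_i-z_i\in\partial f(z_i),\qquad\psi_{i+1}=Az_i-v_i\in\partial g(p_{i+1}).$$
For $0\le i<I$, their increments are
$$\sigma_i=\varphi_{i+1}-\varphi_i=-\delta_i-A^Tv_i,\qquad\tau_i=\psi_{i+2}-\psi_{i+1}=v_i+A\delta_i-v_{i+1}.$$
By monotonicity, $\langle\sigma_i,\delta_i\rangle\ge0$ and $\langle\tau_i,v_{i+1}\rangle\ge0$. We define three *slack* quantities:
$$N_i=\lambda V_i+2\langle A^Tv_i,\delta_i\rangle+\|\delta_i\|^2,$$
$$X_i=\rho^2V_i+(1-\rho)N_i-V_{i+1},$$
$$J_i=H_i-H_{i+1}-N_i-(1-\rho)V_i.$$

*Lemma 1:* For $0\le i<I$ and $q\in\operatorname{dom}g$,
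$$H_{i+1}-H(q)+\|z_i-z(q)\|^2+N_i-\rho V_i\le\|p_i-q\|^2-\|p_{i+1}-q\|^2,\tag{3}$$
$$H_{i+1}-\|a\|^2+\|z_i-a\|^2+N_i-\rho V_i\le\|p_i\|^2-\|p_{i+1}\|^2.\tag{4}$$
Moreover, $J_i\ge0$ and
$$N_i\ge(\lambda-\|A\|^2)V_i+\|\sigma_i\|^2,\qquad\|\lambda v_i+A\delta_i\|^2\le\lambda N_i,\tag{5}$$
$$\|\delta_i\|^2=\lambda V_i-N_i-2\langle\sigma_i,\delta_i\rangle,\tag{6}$$
$$X_i\ge2\rho\langle\sigma_i,\delta_i\rangle+2\langle\tau_i,v_{i+1}\rangle+\|\tau_i\|^2.\tag{7}$$

We index outer iterations by $t$, and write $E_t=I\|a\|^2+\|p\|^2$ for the energy at the start of iteration $t$. Unless otherwise indicated, sums over $i$ run from $0$ to $I-1$.

*Lemma 2:* We have
$$E_{t+1}-E_t+\sum_i\Big[\|z_i-a\|^2+(i+1)N_i+\big(i(1-\rho)-\rho\big)V_i\Big]\le0.\tag{8}$$
If $\sum_iV_i$ is summable over the outer iterations, then $(a,p)$ tends to a saddle point.

### B. A Lyapunov Function for Long Inner Loops

For the rest of this section, $I$ is sufficiently large and $\rho=3^{-1/I}$. Constants in $O(\cdot)$ are absolute, and for vectors this notation refers to the norm. Set
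$$\alpha=\frac12-\frac{2}{\lambda I},\qquad\kappa=\frac I{20},$$
and define $\nu$ by
$$2\kappa+\tfrac32\lambda\nu=I\alpha(1-\alpha).\tag{9}$$
Then $\nu=I/20+O(1)$.

*Lemma 3:* There are numbers $\Phi_t\ge0$ with $\Phi_t\le\Phi_{t-1}-R$, where $R$ is the following quantity of outer iteration $t$, and $b=(1-\alpha)a+\alpha z_I$:
$$R=\sum_i\Big[\|z_i-b\|^2+N_i-\rho V_i+(i+\kappa)(H_i-H_{i+1})\Big]+\nu(V_0-3V_I)-\alpha\|p_I-p_0\|^2.$$

It remains to bound $R$ from below within a single inner loop. On the cycle of Theorem 1, both $R$ and all slack quantities vanish. Therefore we cannot afford any error proportional to the size of the oscillation, and every error must be charged to
$$\Xi=\sum_i\xi_i,\qquad\xi_i=N_i+X_i+J_i.$$

### C. Separating the Oscillation from Its Center

For any sequence $y_i$, write $\bar y_i=(\rho y_i+y_{i+1})/\lambda$. This average removes an oscillation with ratio $-\rho$. Note that $\bar p_i=p_i+v_i/\lambda$ and $\bar p_{i+1}-\bar p_i=\bar v_i$. Define
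$$m=\frac{V_0}{9\lambda},\qquad P=\bar p_I-\bar p_0,\qquad\Gamma_i=H_i-\frac{V_i}{\lambda},\qquad\gamma_i=\Gamma_i-\Gamma_{i+1}.$$
Here $m$ measures the oscillation and $P$ is the displacement of its center.

Lemma 1 and the identity $\lambda\bar v_i=\lambda v_i+A\delta_i-\tau_i$ give
$$V_{i+1}=\rho^2V_i+O(\xi_i),\qquad\|\delta_i\|^2=\lambda V_i+O(\xi_i),\tag{10}$$
$$\sigma_i,\ \tau_i,\ \lambda v_i+A\delta_i,\ \bar v_i=O(\sqrt{\xi_i}).\tag{11}$$
The definitions of $X_i$ and $J_i$ give the identities
$$V_I=\lambda m-\sum_i\rho^{2(I-1-i)}\big(X_i-(1-\rho)N_i\big),\tag{12}$$
$$\gamma_i=J_i+(2N_i-X_i)/\lambda.\tag{13}$$

The next three lemmas handle the three difficult terms of $R$.

*Lemma 4:* For every vector $b$,
$$\sum_i\|z_i-b\|^2\ge\frac\rho\lambda\sum_iV_i+\Big(\frac8\lambda-\frac{16}{\lambda^2I}\Big)m-O(\Xi).$$

*Lemma 5:* We have $\|p_I-p_0\|^2\le1.1\,\|P\|^2+16m/\lambda+O(\Xi)$.

*Lemma 6:* Let $\ell=\lceil\sqrt I\rceil$, and let $\mathcal B$ consist of the first $\ell$ and the last $\ell$ indices in $\{0,\dots,I-1\}$. Then
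$$\sum_i(i+\kappa)\gamma_i\ge0.65\,\|P\|^2-\frac1\lambda\sum_{i\in\mathcal B}(i+\kappa)X_i-O(\sqrt I\,\Xi).$$

When these bounds are combined, the terms in $m$ cancel exactly. What remains is a gain of order $I\,\Xi$ against errors of order $\sqrt I\,\Xi$, which proves Theorem 3.

## V. NOTES

The proof does not use polyhedrality or any sign condition on $A$. It therefore also covers multi-path utility maximization [2], whenever a saddle point exists, by taking $g(p)=\langle p,r\rangle$ on $\{p\ge0\}$ for the vector $r$ of link capacities.

Theorem 3 can also be read as a rule for choosing $I$. If $\beta d\|A\|^2=\mu\in(1,2)$, then every $I\ge I_0$ with $(\mu-1)^I<1/3$ is safe. As $\mu\to2$, this calls for about $(\ln3)/(2-\mu)$ inner iterations.

We have not computed $I_0$. For odd $I$ with $3\le I<I_0$, we prove only $3/2\le\lambda_I\le1+3^{-1/I}$. For even $I$, our upper and lower bounds do not meet. All results assume synchronous updates, a fixed network and the same $I$ in every outer iteration. They concern convergence and make no claim about its speed.

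## VI. CONCLUSION

We determined the step-size threshold of the truncated proximal algorithm for sniffer-channel assignment for all sufficiently large odd numbers of inner iterations. The threshold is $1+3^{-1/I}$, and the worst case over all problems of the form (1) already occurs in a network with one sniffer. It remains open whether this formula holds for every odd $I$, and what the threshold is for even $I$.

## APPENDIX

**Proof of Theorem 1:** Take $M$ sniffers and $M+1$ channels. Put $K$ nodes of weight one on each channel, and let every sniffer overhear every node. Then $\|A\|^2=1+KM$, and
$$y^*_{s,c}=\frac1{M+1},\qquad x_n^*=\frac M{M+1},\qquad p_n^*=1$$
is a saddle point with $Az^*=0$.

Let $\chi_n$ equal $1$ on the first channel, $-1$ on the second, and $0$ otherwise. Then $AA^T\chi=(1+KM)\chi$. Start from
$$a=z^*+\omega A^T\chi,\qquad p_0=p^*+(q_0/d)\chi,$$
with $\omega$ and $q_0$ small. The projections of $x$ and $p$ are inactive. The projection of $y$ only removes the common shift $dK$, because the $y$-part of $A^T\chi$ sums to zero at each sniffer. With $\mu=\beta d\|A\|^2\le2$, we obtain
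$$p_i=p^*+(q_i/d)\chi,\qquad z_i=z^*+(\omega-q_i)A^T\chi,\qquad\omega-q_i=(1-\mu)^i(\omega-q_0).$$
Writing $\theta=(1-\mu)^I$, one outer iteration is the map
$$(\omega,q)\mapsto\big(\theta(\omega-q),\ \omega-\theta(\omega-q)\big).$$

In case 1, $\theta=-1/3$, and the map exchanges $(\varepsilon,-2\varepsilon)$ and $(-\varepsilon,2\varepsilon)$. In case 2, $\theta=1$, and $(\varepsilon,0)$ is fixed. Its center is infeasible for small $\varepsilon\ne0$, since $Aa=\varepsilon(1+KM)\chi$. ∎

**Proof of Lemma 1:** Put $u_i=a-A^Tp_i$. The left inequality of (2), with $u=u_{i+1}$ and $u'=u_i$, gives
$$2e(u_{i+1})\le2e(u_i)-2\langle z_i+\delta_i,A^Tv_i\rangle-\|\delta_i\|^2.$$
Add $2g(p_{i+1})\le2g(q)+2\langle Az_i-v_i,p_{i+1}-q\rangle$, and use
$$-2\langle v_i,p_{i+1}-q\rangle=\|p_i-q\|^2-\|p_{i+1}-q\|^2-V_i.$$
The result is
$$H_{i+1}+N_i-\rho V_i\le L_i(q)+\|p_i-q\|^2-\|p_{i+1}-q\|^2,$$
where $L_i(q)=2e(u_i)+2\langle Az_i,p_i-q\rangle+2g(q)$.

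By (2), $L_i(q)\le H(q)-\|z_i-z(q)\|^2$, which proves (3). By the definition of $e$,
$$L_i(0)=2\langle z_i,a\rangle-\|z_i\|^2-2f(z_i)\le\|a\|^2-\|z_i-a\|^2,$$
which proves (4). Taking $q=p_i$ in (3) gives $J_i\ge0$.

The first part of (5) follows from $N_i=\lambda V_i-\|A^Tv_i\|^2+\|\sigma_i\|^2$. The second follows by expanding the square and using $\|A\delta_i\|^2\le\lambda\|\delta_i\|^2$. Eq. (6) follows from $\langle A^Tv_i,\delta_i\rangle=-\langle\sigma_i,\delta_i\rangle-\|\delta_i\|^2$.

The last identity and (6) also give
$$\begin{aligned}\|v_i+A\delta_i\|^2&\le V_i-2\langle\sigma_i,\delta_i\rangle-(1-\rho)\|\delta_i\|^2\\&=\rho^2V_i+(1-\rho)N_i-2\rho\langle\sigma_i,\delta_i\rangle.\end{aligned}$$
Since $v_i+A\delta_i=v_{i+1}+\tau_i$, this proves (7). ∎

**Proof of Lemma 2:** Sum (4), and use
$$\sum_iH_{i+1}=IH_I+\sum_ii(H_i-H_{i+1}),\tag{14}$$
together with $H_I\ge\|z_I\|^2$ and $J_i\ge0$. This gives (8), and hence
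$$E_{t+1}+\|z_0-a\|^2\le E_t+\sum_iV_i.$$

Under the summability assumption, $E_t$ converges, $z_0-a\to0$ and $v_0\to0$. The iterates are therefore bounded. By continuity of proximal maps, any cluster point satisfies
$$a=\operatorname{prox}_f(a-A^Tp),\qquad p=\operatorname{prox}_g(p+Aa),$$
so it is a saddle point. Repeat the argument with this saddle point as the origin, which leaves every $V_i$ unchanged. The new $E_t$ converges and has a subsequence tending to zero, so it tends to zero. ∎

**Proof of Theorem 2:** Take $\rho=1/2$ in (8). For $i\ge1$, the coefficient of $V_i$ is nonnegative, and $N_i\ge(\frac32-\|A\|^2)V_i$. Since $I\ge2$, the sum also contains $\|z_0-a\|^2+\|z_1-a\|^2\ge\frac12\|\delta_0\|^2$. Finally,
$$N_0-\tfrac12V_0+\tfrac12\|\delta_0\|^2=V_0+2\langle A^Tv_0,\delta_0\rangle+\tfrac32\|\delta_0\|^2\ge\big(1-\tfrac23\|A\|^2\big)V_0.$$
Thus $E_t$ decreases by at least a fixed positive multiple of $\sum_iV_i$, and Lemma 2 applies. ∎

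**Proof of Lemma 3:** Let $a_t$ be the center of iteration $t$, and put $h_t=a_{t+1}-a_t$. Superscripts indicate the outer iteration. Define
$$U_t=H_I^t-\|a_t\|^2+2\|h_t\|^2,\qquad W_t=3V_I^t+\tfrac32\lambda\|h_t\|^2,$$
$$\Phi_t=(1-\alpha)E_{t+1}+\kappa U_t+\nu W_t.$$
Since $H_I^t\ge\|a_{t+1}\|^2$, we have $U_t\ge2\langle a_{t+1},h_t\rangle+\|h_t\|^2\ge-\|a_{t+1}\|^2$. As $\kappa\le(1-\alpha)I$, it follows that $\Phi_t\ge0$.

Add $1-\alpha$ times (4) to $\alpha$ times (3) with $q=p_I$, and sum over $i$. Use (14), $H_I\ge\|z_I\|^2$, and
$$(1-\alpha)\|z_i-a\|^2+\alpha\|z_i-z_I\|^2=\|z_i-b\|^2+\alpha(1-\alpha)\|h_t\|^2.$$
We obtain
$$\begin{aligned}(1-\alpha)(E_{t+1}-E_t)\le{}&-I\alpha(1-\alpha)\|h_t\|^2+\alpha\|p_I-p_0\|^2\\&-\sum_i\Big[\|z_i-b\|^2+N_i-\rho V_i+i(H_i-H_{i+1})\Big].\end{aligned}\tag{15}$$

Between iterations $t-1$ and $t$, the price is unchanged and the center moves by $h_{t-1}$. The right inequality of (2) gives
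$$H_0^t\le H_I^{t-1}+2\langle a_t,h_{t-1}\rangle+\|h_{t-1}\|^2=U_{t-1}+\|a_t\|^2.$$
Therefore
$$U_t-U_{t-1}\le2\|h_t\|^2-(H_0^t-H_I^t).\tag{16}$$

Both proximal maps are nonexpansive, so $\|v_0^t-v_I^{t-1}\|\le\sqrt\lambda\,\|h_{t-1}\|$. Using $(r+r')^2\le3r^2+\frac32r'^2$, we get $V_0^t\le W_{t-1}$. Therefore
$$W_t-W_{t-1}\le\tfrac32\lambda\|h_t\|^2-(V_0^t-3V_I^t).\tag{17}$$

Add (15), $\kappa$ times (16), and $\nu$ times (17). The terms in $\|h_t\|^2$ cancel by (9). ∎

**Proof of Lemma 4:** Put $D_i=\rho^{-2i}\|\delta_i\|^2$. By (10) and $\rho^{-2i}\le9$, this sequence starts at $\lambda V_0+O(\Xi)$ and has total variation $O(\Xi)$. Summation by parts shows that, if the numbers $c_i$ have partial sums $O(1)$, then
$$\sum_ic_iD_i=9\lambda^2m\sum_ic_i+O(\Xi).\tag{18}$$

Suppose that $I$ is odd. For $-1\le i\le I-1$, define
$$F_i=\frac{3\rho^{i+1}+(-1)^i\big(3-4(i+1)/I\big)}{\lambda}.$$
Then $F_{-1}=F_{I-1}=0$. Also $F_i\ge0$, because $|3-4r|\le3^{1-r}$ on $[0,1]$. The numbers
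$$k_i=F_{i-1}+F_i=3\rho^i-(-1)^i\frac4{\lambda I}$$
are positive and satisfy $k_i+k_{i+1}=3\lambda\rho^i$. By the Cauchy–Schwarz inequality,
$$\frac{\|\delta_i\|^2}{3\lambda\rho^i}\le\frac{\|z_i-b\|^2}{k_i}+\frac{\|z_{i+1}-b\|^2}{k_{i+1}}\qquad(0\le i\le I-2).$$
Multiplying by $F_i$ and summing gives
$$\sum_i\|z_i-b\|^2\ge\frac\rho{\lambda^2}\sum_i\|\delta_i\|^2+\sum_ic_iD_i,\qquad c_i=\frac{(-\rho)^i\big(3-4(i+1)/I\big)}{3\lambda^2}.$$
The $c_i$ have partial sums $O(1)$. Since $(-\rho)^I=-1/3$,
$$\sum_i(-\rho)^i=\frac4{3\lambda},\qquad\sum_i(i+1)(-\rho)^i=\frac4{3\lambda^2}+\frac I{3\lambda}.$$
Hence $9\lambda^2\sum_ic_i=8/\lambda-16/(\lambda^2I)$, and the claim follows from (10) and (18).

If $I$ is even, pair each even index with its successor to obtain
$$\sum_i\|z_i-b\|^2\ge\frac14\sum_i\|\delta_i\|^2+\frac14\sum_i(-\rho^2)^iD_i.$$
Here $1/4\ge\rho/\lambda^2$. By (18), the last term equals $2\lambda^2m/(1+\rho^2)+O(\Xi)$. For large $I$,
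$$\frac{2\lambda^2}{1+\rho^2}=4-O(I^{-2})\ \ge\ 4-\frac{4-2\ln3}{I}+O(I^{-2})=\frac8\lambda-\frac{16}{\lambda^2I},$$
which completes the proof. ∎

**Proof of Lemma 5:** Put $Q=\Xi+\sqrt\Xi\,\|P\|$ and $\zeta=v_0+3v_I$. The main task is to show that the displacement of the center is nearly orthogonal to the oscillation at both ends of the loop:
$$\langle P,v_0\rangle,\ \langle P,v_I\rangle=O\big(Q+\sqrt\Xi\,\|\zeta\|\big).\tag{19}$$

*Step 1: a fact about monotone operators.* Let $(y_j,\eta_j)$ and $(y_j',\eta_j')$, for $j=0,1$, lie in the graph of a monotone operator. Write $\delta=y_1-y_0$ and $\sigma=\eta_1-\eta_0$, and define $\delta',\sigma'$ likewise. Put $Y=\bar y_0'-\bar y_0$ and $G=\bar\eta_0'-\bar\eta_0$. Assume that $\|\sigma\|^2$, $\|\sigma'\|^2$, $\langle\sigma,\delta\rangle$ and $\langle\sigma',\delta'\rangle$ are $O(\Xi)$. We claim that
$$\langle G,Y\rangle\ge-O(\Xi),\qquad\langle G,\delta\rangle,\ \langle G,\delta'\rangle=O\big(|\langle G,Y\rangle|+\Xi+\sqrt\Xi\,\|Y\|\big).\tag{20}$$

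Indeed, $y_j=\bar y_0+\epsilon_j\delta$ with $\epsilon_0=-1/\lambda$ and $\epsilon_1=\rho/\lambda$, and the same holds for the other three pairs. Average $\langle\eta_k'-\eta_j,y_k'-y_j\rangle\ge0$ over $j$ with weights $\rho/\lambda$ and $1/\lambda$. This gives
$$\langle G+\epsilon_k\sigma',Y+\epsilon_k\delta'\rangle+\frac\rho{\lambda^2}\langle\sigma,\delta\rangle\ge0\qquad(k=0,1).$$
Averaging over $k$ proves the first part of (20). Since $\epsilon_0$ and $\epsilon_1$ have opposite signs and are bounded away from zero, the two inequalities bound $\langle G,\delta'\rangle$ from both sides. The bound for $\delta$ is symmetric.

*Step 2: application to $\partial f$ and $\partial g$.* Apply Step 1 to $\partial f$ at $(z_0,z_1)$ and $(z_{I-1},z_I)$. Apply it also to $\partial g$ at $(p_1,p_2)$ and $(p_I,p_{I+1})$. The hypotheses follow from (5) and (7). With $Z=\bar z_{I-1}-\bar z_0$, the resulting vectors are
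$$Y_f=Z,\qquad G_f=-A^T(P-\bar v_{I-1})-Z,$$
$$Y_g=P-\bar v_0,\qquad G_g=AZ-\bar v_{I-1}+\bar v_0.$$
By (11),
$$\langle G_f,Y_f\rangle+\langle G_g,Y_g\rangle=-\|Z\|^2+O\big(\sqrt\Xi\,\|Z\|+Q\big).$$
Each term on the left is at least $-O(\Xi)$. Consequently $\|Z\|^2=O(Q)$, $\sqrt\Xi\,\|Z\|=O(Q)$, and both terms on the left are $O(Q)$.

For $k\in\{0,I-1\}$, Eq. (20) now gives $\langle G_f,\delta_k\rangle=O(Q)$ and $\langle G_g,v_{k+1}\rangle=O(Q)$. By (11), up to errors $O(\sqrt\Xi)$,
$$v_{k+1}=-\rho v_k,\qquad\delta_k=-A^Tv_k,\qquad A\delta_k=-\lambda v_k.$$
Substituting these relations yields
$$\lambda\langle P-\bar v_{I-1},v_k\rangle+\langle AZ,v_k\rangle=O(Q),$$
$$\langle AZ-\bar v_{I-1}+\bar v_0,v_k\rangle=O(Q).$$
Subtracting, we obtain
$$\lambda\langle P,v_k\rangle=\langle\rho\bar v_{I-1}+\bar v_0,v_k\rangle+O(Q).\tag{21}$$

*Step 3: conclusion.* For $j<I$,
$$V_{j+1}-\rho^2V_j=\lambda\langle\bar v_j,\lambda\bar v_j-2\rho v_j\rangle,$$
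so $\langle\bar v_j,v_j\rangle=O(\Xi)$. Since $v_0-3\rho v_{I-1}=\zeta+O(\sqrt\Xi)$, it follows that $\langle\bar v_j,v_k\rangle=O(\Xi+\sqrt\Xi\,\|\zeta\|)$ for all $j,k\in\{0,I-1\}$. Together with (21) and $v_I=-\rho v_{I-1}+O(\sqrt\Xi)$, this proves (19).

Finally, $p_I-p_0=P+(v_0-v_I)/\lambda$, and by (12),
$$\|v_0-v_I\|^2=\tfrac43V_0+4V_I-\tfrac13\|\zeta\|^2=16\lambda m-\tfrac13\|\zeta\|^2+O(\Xi).$$
By (19) and Young's inequality,
$$\frac2\lambda\langle P,v_0-v_I\rangle\le0.1\,\|P\|^2+\frac{\|\zeta\|^2}{3\lambda^2}+O(\Xi).$$
Expanding $\|p_I-p_0\|^2$ proves the lemma. ∎

**Proof of Lemma 6:** For $i\le I-2$, average (3) at $i$ and $i+1$ with weights $\rho/\lambda$ and $1/\lambda$. The average of the terms $\|z_\cdot-z(q)\|^2$ is at least $\rho\|\delta_i\|^2/\lambda^2$. The average of $\|p_i-q\|^2$ and $\|p_{i+1}-q\|^2$ equals $\|\bar p_i-q\|^2+\rho V_i/\lambda^2$. Dropping the nonnegative terms $N_i,N_{i+1}$ gives
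$$\bar H_{i+1}-H(q)+\frac\rho{\lambda^2}\big(\|\delta_i\|^2-V_i+V_{i+1}\big)-\rho\bar V_i\le\|\bar p_i-q\|^2-\|\bar p_{i+1}-q\|^2.$$
By (10), the terms involving $\delta$ and $V$ add up to $-\rho^3V_i/\lambda+O(\xi_i)$, which equals $-\bar V_{i+1}/\lambda+O(\xi_i+\xi_{i+1})$. Hence
$$\bar\Gamma_{i+1}-H(q)\le\|\bar p_i-q\|^2-\|\bar p_{i+1}-q\|^2+O(\xi_i+\xi_{i+1}).\tag{22}$$

Next, apply the left inequality of (2) at $u=a-A^T\bar p_j$, with $u'=u_j$ and $u'=u_{j+1}$, and average. With the convexity of $g$, this gives
$$H(\bar p_j)\le\bar H_j-\frac\rho{\lambda^2}\|\delta_j\|^2=\bar\Gamma_j+O(\xi_j).\tag{23}$$

Let $0\le j\le n:=I-1-\ell$. Sum (22) over $j\le i<j+\ell$ with $q=\bar p_j$, and use (23):
$$\sum_{k=1}^{\ell}(\bar\Gamma_j-\bar\Gamma_{j+k})\ge\|\bar p_{j+\ell}-\bar p_j\|^2-O\Big(\ell\xi_j+\sum_{i=j}^{j+\ell}\xi_i\Big).$$
The left side equals $\Lambda\sum_{k=0}^{\ell}\pi_k\gamma_{j+k}$, where $\Lambda=\ell(\ell+1)/2$ and $\pi$ is a probability vector independent of $j$. Multiply by $(j+\kappa)/\Lambda$ and sum over $j$:
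$$\sum_ir_i\gamma_i\ge\frac1\Lambda\sum_{j=0}^n(j+\kappa)\|\bar p_{j+\ell}-\bar p_j\|^2-O(I\,\Xi/\ell),\tag{24}$$
where
$$r_i=\sum_{k:\,0\le i-k\le n}\pi_k(i-k+\kappa).$$

We have $0\le r_i\le i+\kappa$ for all $i$, and $r_i\ge i+\kappa-\ell$ for $i\notin\mathcal B$. Since $\gamma_i\ge-X_i/\lambda$ by (13),
$$\sum_i(i+\kappa-r_i)\gamma_i\ge-\frac1\lambda\sum_{i\in\mathcal B}(i+\kappa)X_i-\ell\,\Xi.\tag{25}$$

Each $\bar v_i$ with $i\notin\mathcal B$ occurs in exactly $\ell$ of the differences $\bar p_{j+\ell}-\bar p_j$, and each other $\bar v_i$ occurs in at most $\ell$. These differences therefore sum to $\ell(P-P')$, where (11) gives
$$\|P'\|^2\le2\ell\sum_{i\in\mathcal B}\|\bar v_i\|^2=O(\ell\,\Xi).$$
Also, $\sum_{j=0}^n(j+\kappa)^{-1}\le\ln21+o(1)$. By the Cauchy–Schwarz inequality, the first term on the right of (24) is at least
$$\Big(\frac2{\ln21}-o(1)\Big)\|P-P'\|^2\ge0.65\,\|P\|^2-O(\ell\,\Xi),$$
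because $2/\ln21>0.656$. Adding (24) and (25) proves the lemma. ∎

**Proof of Theorem 3:** Summation by parts gives
$$\sum_i(i+\kappa)(H_i-H_{i+1})=\sum_i(i+\kappa)\gamma_i+\frac1\lambda\Big[\kappa V_0+\sum_iV_{i+1}-(I+\kappa)V_I\Big].$$
Substitute this identity and Lemmas 4 and 5 into $R$, and drop $\sum_iN_i\ge0$. The sums of the $V_i$ combine to
$$\Big(\frac\rho\lambda-\rho\Big)\sum_iV_i+\frac1\lambda\sum_iV_{i+1}=\frac1\lambda\sum_i(V_{i+1}-\rho^2V_i)=O(\Xi).$$
Put $L=(I+\kappa)/\lambda+3\nu=0.675I+O(1)$. Since $\alpha<1/2$ and
$$\frac8\lambda-\frac{16}{\lambda^2I}-\frac{16\alpha}\lambda=\frac{16}{\lambda^2I},$$
we obtain
$$R\ge\sum_i(i+\kappa)\gamma_i-0.55\,\|P\|^2+\Big(\frac\kappa\lambda+\nu\Big)V_0-LV_I+\frac{16m}{\lambda^2I}-O(\Xi).$$

Now insert $V_0=9\lambda m$ and (12). By (9), the coefficient of $m$ is
$$8\kappa+6\lambda\nu-I+\frac{16}{\lambda^2I}=-I(1-2\alpha)^2+\frac{16}{\lambda^2I}=0.$$
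Since $L(1-\rho)=O(1)$, this leaves
$$R\ge\sum_i(i+\kappa)\gamma_i-0.55\,\|P\|^2+L\sum_i\rho^{2(I-1-i)}X_i-O(\Xi).$$

Bound nine tenths of the first sum by Lemma 6, and expand the remaining tenth by (13). The coefficient of $\|P\|^2$ is then $0.585-0.55>0$. Each $J_i$ and $N_i$ receives a coefficient of at least $\kappa/10=I/200$.

For the coefficient of $X_i$, note that $\rho^{2(I-1-i)}$ is always at least $1/9$, and is $1-o(1)$ for the last $\ell$ indices. Uniformly up to $o(I)$, the coefficient is therefore at least

- $(0.075-0.025)I$ for the first $\ell$ indices;
- $(0.075-0.0525)I$ for $i\notin\mathcal B$;
- $(0.675-0.525)I$ for the last $\ell$ indices.

Thus $R\ge\big(I/200-O(\sqrt I)\big)\Xi\ge\Xi$ for all $I$ above an absolute constant $I_0$.

By Lemma 3, $\Xi$ is summable over the outer iterations. By (5), $\Xi\ge(\lambda-\|A\|^2)\sum_iV_i$, and the factor $\lambda-\|A\|^2$ is positive. Lemma 2 now gives convergence to a saddle point. ∎
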